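\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\lambda}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title[Fluctuations of graph Laplacian eigenvalues]{Optimal Berry--Esseen bounds and non-Gaussian limits for the eigenvalues of graph Laplacians on data clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\hl_l$ be the $l$-th eigenvalue of the Laplacian of an $\eps$-graph on $n$ independent points of a closed $m$-dimensional manifold. Li, Garc\'ia Trillos, Li and Suchan proved that $\hl_l$ is asymptotically normal when its continuum limit is simple and $n\eps^{m+4}\gg(\log n)^2$. We show that the standardized eigenvalue is within Kolmogorov distance $Cn^{-1/2}$ of the normal law, uniformly in $\eps$ down to the connectivity scale $n\eps^m\ge C_0\log n$. The density need only be continuous and positive, and the kernel may be discontinuous. We compute the limiting skewness and deduce that the rate is optimal. We then remove the eigengap assumption. At a repeated eigenvalue the fluctuations are those of the spectrum of a Gaussian matrix, and we characterize when they are asymptotically normal. On round spheres they are not, contrary to a conjecture of the same authors.

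\medskip
\noindent\textbf{Keywords:} graph Laplacian, Berry--Esseen bound, repeated eigenvalues, Stein's method, Calder\'on--Zygmund estimate.
\end{abstract}
\maketitle

\section{Introduction}

Spectral clustering, diffusion maps and related methods read the geometry of a data set from the bottom of the spectrum of a graph Laplacian. Let $x_1,\dots,x_n$ be independent points with density $\rho$ on an $m$-dimensional manifold $\M\subset\R^d$. The unnormalized graph Laplacian with kernel $\eta$ and connectivity parameter $\eps$ is
\[
\Delta_nu(x_i)=\frac1{n\eps^{m+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}{\eps}\Big)\big(u(x_i)-u(x_j)\big).
\]
Its eigenvalues $\hl_1\le\hl_2\le\cdots$ approximate the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the operator $\Delta_\rho f=-\rho^{-1}\operatorname{div}(\rho^2\nabla f)$.

Li, Garc\'ia Trillos, Li and Suchan \cite[Theorem 1]{LGLS} proved that
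\begin{equation}\label{eq:old}
\sqrt n\,(\hl_l-\E\hl_l)\dto\mathcal N(0,\sigma_l^2)
\end{equation}
when $\rho\in C^{2,\alpha}$, $\eta$ is Lipschitz, $\lambda_l$ is simple, and $((\log n)^2/n)^{1/(m+4)}\ll\eps\ll1$. Their theorem gives no rate. On the basis of simulations, in particular for $\hl_2$ on the $2$-sphere, they conjectured that asymptotic normality persists at repeated eigenvalues \cite[Section 5]{LGLS}.

We strengthen \eqref{eq:old} in two directions.
\begin{enumerate}
\item We prove a Berry--Esseen bound of order $n^{-1/2}$, with no logarithmic factor and no dependence on $\eps$, down to the connectivity scale. This order is optimal.
\item We determine the limit laws without any eigengap assumption. They can be non-Gaussian, so the conjecture is false.
\end{enumerate}
Both results hold under weaker assumptions on $\rho$ and $\eta$.

The proof in \cite{LGLS} replaces $\hl_l$ by a sum of independent variables. Already the quadratic term discarded there has relative size $(n\eps^m)^{-1/2}$, which is only logarithmically small at the connectivity scale. We therefore apply Stein's method to the full statistic. We first show that a small matrix carrying the low eigenvalues extends holomorphically to all \emph{complex} measures that give roughly the right mass to small cells, and that its derivative is bounded in $L^4$. Cauchy estimates on polydiscs then bound the \emph{operator norm} of the matrix of second differences. This retains the cancellations that give the rate $n^{-1/2}$.

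\subsection{Setup and Assumptions}

The following assumptions hold throughout.

\begin{assumption}
$\M\subset\R^d$ is a smooth, compact, connected manifold without boundary, of dimension $m\ge1$. The density $\rho$ is continuous and positive.
\end{assumption}

\begin{assumption}
The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\frac12\int_{\R^m}\eta(|v|)v_1^2\,dv=1$.
\end{assumption}

This allows the indicator kernel, and hence the unweighted random geometric graph.

\begin{assumption}\label{as:eps}
We have $n\ge2$, $n\eps^m\ge C_0\log n$ and $\eps\le\eps_0$. Here $C_0$ is large enough and $\eps_0$ is small enough, depending only on $\M,\rho,\eta$ and the index $l$ under consideration.
\end{assumption}

A limit ``as $\eps\to0$'' is taken along an arbitrary sequence $(n,\eps)$ satisfying Assumption~\ref{as:eps}. This forces $n\to\infty$.

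The operator $\Delta_\rho$ is defined on $L^2(\rho)$ by the form $\int|\nabla f|^2\rho^2\,dx$. Let $u_1,u_2,\dots$ be real orthonormal eigenfunctions. Since $\rho$ is continuous, elliptic regularity gives $u_j\in W^{1,q}(\M)$ for all $q<\infty$. A \emph{cluster} is a maximal set $J$ of indices on which $\lambda_j$ is constant. Define
\[
\Psi_{ab}=\begin{cases}2\rho\,\nabla u_a\cdot\nabla u_b-\lambda_au_au_b-\lambda_a\delta_{ab},&\lambda_a=\lambda_b,\\0,&\lambda_a\ne\lambda_b.\end{cases}
\]
These functions have mean zero under $\rho$, and the variance in \eqref{eq:old} is $\sigma_l^2=\int\Psi_{ll}^2\rho\,dx$. Let $G$ be the centered Gaussian symmetric $l\times l$ matrix with
\[
\E[G_{ab}G_{cd}]=\int_\M\Psi_{ab}\Psi_{cd}\,\rho\,dx.
\]
We write $G_I$ for a principal submatrix and $\spec$ for the increasing list of eigenvalues. With $Z$ standard normal, put
\[
d_K(Y)=\sup_{t\in\R}\Big|\Pb\Big(\frac{Y-\E Y}{\sqrt{\Var Y}}\le t\Big)-\Pb(Z\le t)\Big|.
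\]

\subsection{Main Results}

\begin{theorem}\label{thm:BE}
If $l\ge2$ and $\lambda_l$ is simple, then
\[
d_K(\hl_l)\le\frac C{\sqrt n},
\]
where $C$ depends only on $\M,\rho,\eta,l$. Moreover, $n\Var\hl_l\to\sigma_l^2>0$ as $\eps\to0$.
\end{theorem}

This contains \eqref{eq:old}. The next result shows that the rate cannot be improved, however $\eps$ tends to zero.

\begin{theorem}\label{thm:sharp}
In Theorem~\ref{thm:BE}, suppose also that $\rho$ is H\"older continuous, and put $\psi=\Psi_{ll}$. As $\eps\to0$,
\[
n^2\,\E(\hl_l-\E\hl_l)^3\to\kappa_l:=\int_\M\psi^3\rho\,dx+3\,\frac{d^2}{dt^2}\Big|_{t=0}\lambda_l\big((1+t\psi)\rho\big).
\]
If $\kappa_l\ne0$, then $\liminf\sqrt n\,d_K(\hl_l)>0$. In every dimension there is a smooth model with $\lambda_2$ simple and $\kappa_2\neq0$.
\end{theorem}

\subsubsection{Repeated eigenvalues}

Without an eigengap, the approximately Gaussian object is a matrix.

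\begin{theorem}\label{thm:matrix}
Let $l$ be the last index of a cluster. There is a random symmetric $l\times l$ matrix $A_n$, block diagonal with respect to the clusters, whose block $J$ has eigenvalues $(\hl_j)_{j\in J}$, and which has the following properties.
\begin{enumerate}
\item Let $G_n$ be centered Gaussian with the covariance of $\sqrt nA_n$. For smooth $h$,
\[
\big|\E h\big(\sqrt n(A_n-\E A_n)\big)-\E h(G_n)\big|\le C\Big(\frac{\|\nabla^2h\|_\infty}{\sqrt n}+\frac{\|\nabla^4h\|_\infty}n\Big).
\]
The $1$-Wasserstein distance between the laws of $\sqrt n(\hl_1,\dots,\hl_l)$ and $\spec(\sqrt n\,\E A_n+G_n)$ is at most $Cn^{-1/4}$.
\item As $\eps\to0$, $\sqrt n(A_n-\E A_n)\dto G$, and the covariances converge.
\end{enumerate}
\end{theorem}

When all clusters are singletons, part (2) contains the joint CLT \cite[Theorem 2]{LGLS}. Otherwise, normality of the eigenvalues is decided by their mean spacings.

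\begin{theorem}\label{thm:criterion}
Let $J=\{k,\dots,l\}$ be a cluster with $k<l$, and let $\eps\to0$. The vectors $Y_n=\sqrt n(\hl_j-\E\hl_j)_{j\in J}$ are tight.
\begin{enumerate}
\item Up to a deterministic shift, every limit point is the law of $(\spec(\Theta_I+G_I))_I$. Here $I$ runs over a partition of $J$ into intervals, the $\Theta_I$ are deterministic diagonal matrices, and $G$ is formed from some orthonormal basis of the eigenspace.
\item All limit points of $Y_n$ are Gaussian if and only if
\begin{equation}\label{eq:split}
\sqrt n\,\E[\hl_{j+1}-\hl_j]\to\infty
\end{equation}
for every $k\le j<l$.
\item All limit points of $\sqrt n(\hl_k-\E\hl_k)$ are Gaussian if and only if \eqref{eq:split} holds for $j=k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sphere}
Let $\rho$ be uniform on the unit sphere $\mathbb S^m$, and let $\eps\to0$. For every cluster $J\ne\{1\}$,
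\[
Y_n\dto\spec(G_J)-\E\spec(G_J),
\]
and the first coordinate of the limit is not Gaussian. For $J=\{2,\dots,m+2\}$, the matrix $G_J$ is $\rho\,(m+2)\sqrt{(m+1)/(m+3)}$ times the traceless part of a GOE matrix with off-diagonal variance $1$. In particular, on the circle,
\[
\sqrt n(\hl_2-\E\hl_2)\dto\frac3{2\sqrt2\,\pi}\Big(\sqrt{\pi/2}-\sqrt{Z_1^2+Z_2^2}\Big),
\]
with $Z_1,Z_2$ independent standard normal variables.
\end{corollary}

\begin{remark}
The rate in Theorem~\ref{thm:BE} refers to standardization by the exact variance. We claim no rate for $n\Var\hl_l\to\sigma_l^2$. We also do not claim that the exponent $1/4$ in Theorem~\ref{thm:matrix} is optimal.
\end{remark}

\subsection{Literature Review}

Convergence rates for graph Laplacian spectra are obtained in \cite{CG,AV,GLV,Div}, among other works. Besides \cite{LGLS}, the closest distributional result is that of Bae and Polonik \cite{BP}. They treat a normalized Laplacian with Gaussian kernel and uniform sampling, at bandwidths polynomially larger than the connectivity scale. They allow multiplicities and prove a CLT for the \emph{sum} of the eigenvalues in a cluster. They also point out that the unknown gaps inside a cluster obstruct the study of individual eigenvalues. Theorems~\ref{thm:matrix} and~\ref{thm:criterion} resolve this difficulty for $\Delta_n$. Linear statistics of the whole spectrum of a random geometric graph are studied in \cite{HNO}.

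\subsubsection{Related random operators and methods}

That a repeated eigenvalue splits according to a Gaussian matrix is classical for sample covariances \cite{And} and for fixed integral operators \cite{KG}. In stochastic homogenization, quantitative CLTs are known for the effective conductance \cite{GN} and for simple eigenvalues \cite{Due}.

We use Chatterjee's covariance identity \cite{Cha}, which was applied to the Kolmogorov distance in \cite{LP}, together with a monotonicity argument of Shao and Zhang \cite{SZ}. Our lower bound is in the spirit of \cite{NP}. Lemma~\ref{lem:poly}(a) is due in substance to Aron and Globevnik \cite{AG}. Proposition~\ref{prop:CZ} adapts the classical perturbative proof of $W^{1,p}$ estimates \cite{Mey}, and takes the place of the Lipschitz estimates of \cite{CGL} used in \cite{LGLS}. Extending the graph Laplacian to functions on all of $\M$, and arguing there by compactness, follows \cite{LBB}.

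\subsection{Outline}

Section~\ref{sec:analysis} proves Theorems~\ref{thm:BE} and~\ref{thm:matrix}. Section~\ref{sec:beyond} proves Theorem~\ref{thm:criterion}, Corollary~\ref{cor:sphere} and Theorem~\ref{thm:sharp}. Two computations for $\Delta_\rho$ are in the appendices.

\medskip
\noindent\textbf{Additional Notation.} Constants $C,c>0$ never depend on $n$ or $\eps$. Balls $B(x,r)$ are open, and balls and diameters in $\M$ refer to the geodesic distance $d$. For nearby points, $0\le d(x,y)-|x-y|\le C|x-y|^3$. We identify a density with its measure. We write $X=(x_1,\dots,x_n)$ and $\nu_n=\frac1n\sum_i\delta_{x_i}$, and ignore the null event that two sample points coincide. For $\alpha\in\mathbb C^n$, put $|\alpha|_q=(\frac1n\sum_i|\alpha_i|^q)^{1/q}$.

\section{Analysis}\label{sec:analysis}

We begin by isolating the property of the eigenvalues that drives the proof.

\begin{definition}
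Let $0<\delta\le1/10$. A complex measure $\nu$ on $\M$ is \emph{$\delta$-admissible} (for $\rho$, at scale $\eps$) if there is a finite Borel partition of $\M$ into cells $V$ of diameter at most $\delta\eps$ such that
\begin{equation}\label{eq:adm}
|\nu(V)-\rho(V)|<\delta\rho(V),\qquad|\nu|(V)<2\rho(V).
\end{equation}
\end{definition}

A small constant $\delta$ will be fixed in Section~\ref{sec:eff}, before $C_0$ is chosen. Let $\mathcal V$ be the Voronoi partition of a maximal $\delta\eps/2$-separated set, so that $c\eps^m\le\rho(V)\le C\eps^m$ for $V\in\mathcal V$. Let $\mathcal A$ be the set of finitely supported complex measures satisfying \eqref{eq:adm} on $\mathcal V$.

\begin{definition}
A statistic $W:\M^n\to\R$ is \emph{stable} if $|W|\le Cn^4$ and $W(X)=n\Phi(\nu_n)$ whenever $\nu_n\in\mathcal A$, where $\Phi:\mathcal A\to\mathbb C$ is holomorphic on finite-dimensional slices and
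\begin{equation}\label{eq:stable}
|\Phi(\nu)|+\sum_{V\in\mathcal V}\rho(V)\sup_{x\in V}|\Phi'(\nu;x)|^4\le C\qquad(\nu\in\mathcal A).
\end{equation}
Here $\Phi'(\nu;x)$ is the derivative of $\Phi$ at $\nu$ in the direction $\delta_x$.
\end{definition}

The main results follow from two theorems, one probabilistic and one analytic.

\begin{theorem}\label{thm:stein}
\begin{enumerate}
\item If $W$ is stable, then $d_K(W)\le C\sqrt n/\Var W$.
\item Let $W$ be a vector of a fixed number of stable statistics. Let $F=(W-\E W)/\sqrt n$, and let $F^*$ be centered Gaussian with the same covariance. For smooth $h$,
\[
|\E h(F)-\E h(F^*)|\le C\big(n^{-1/2}\|\nabla^2h\|_\infty+n^{-1}\|\nabla^4h\|_\infty\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:eff}
Let $l$ be the last index of a cluster. If $\delta$ is small enough, there is a block diagonal symmetric matrix $A_n=A_n(X)$, whose block $J$ has eigenvalues $(\hl_j)_{j\in J}$, such that:
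\begin{enumerate}
\item the entries of $nA_n$ are stable;
\item as $\eps\to0$, $\ \E\big|n(A_n-\E A_n)-\sum_i\Psi(x_i)\big|^2=o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:BE} and~\ref{thm:matrix}]
The first bound in Theorem~\ref{thm:matrix}(1) follows from Theorems~\ref{thm:stein}(2) and~\ref{thm:eff}(1). Mollifying a $1$-Lipschitz function $h$ at scale $t$ gives the bound $C(t+n^{-1/2}t^{-1}+n^{-1}t^{-3})$ for that function. Take $t=n^{-1/4}$. Since $\spec$ is Lipschitz, the Wasserstein bound follows. Theorem~\ref{thm:matrix}(2) follows from Theorem~\ref{thm:eff}(2) and the classical CLT.

If $\lambda_l$ is simple, then $\hl_l=(A_n)_{ll}$, so $n\Var\hl_l\to\sigma_l^2$ as $\eps\to0$. Lemma~\ref{lem:nondeg} gives $\sigma_l^2>0$. The convergence holds along every sequence with $\eps\to0$, so after decreasing $\eps_0$ we have $n\Var\hl_l\ge\sigma_l^2/2$ throughout Assumption~\ref{as:eps}. Now apply Theorem~\ref{thm:stein}(1) to $W=n\hl_l$.
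\end{proof}

\subsection{Normal Approximation of Stable Statistics}

\subsubsection{Two estimates on polydiscs}

For a finite set $I$, let $\mathbb D_R=\{\zeta\in\mathbb C^I:\max_i|\zeta_i|\le R\}$, and let $e_i$ be the coordinate vectors.

\begin{lemma}\label{lem:poly}
\textup{(a)} If $h$ is holomorphic near $\mathbb D_2$, with values in a finite-dimensional normed space, then
\[
\Big\|\sum_i\alpha_i\big(h(e_i)-h(0)\big)\Big\|\le\max_i|\alpha_i|\,\sup_{\mathbb D_2}\|h\|.
\]
\textup{(b)} If $R\ge2$ and the scalar functions $h_i$, $i\in I$, are holomorphic near $\mathbb D_R$, then for $0\le t\le1$,
\[
\sum_i|h_i(te_i)-h_i(0)|^4\le(R-1)^{-4}\sup_{\mathbb D_R}\sum_i|h_i|^4.
\]
\end{lemma}

\begin{proof}
(a) Assume $|\alpha_i|\le1$. By Cauchy's estimate, the homogeneous part $P_k$ of $h$ of degree $k\ge1$ is bounded on $\mathbb D_1$ by $2^{-k}\sup\|h\|$. Choose $\beta_i$ with $\beta_i^k=\alpha_i$, and let $\zeta_i$ be independent uniform $k$-th roots of unity. Among monomials of degree $k$, only pure powers survive averaging over $\zeta$. Hence $\E P_k((\beta_i\zeta_i)_i)=\sum_i\alpha_iP_k(e_i)$. Sum over $k$.

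(b) Let $\zeta$ be uniform on the torus $\{|\zeta_i|=R\text{ for all }i\}$. The coefficient of $\zeta_i^k$ in $h_i$ has modulus at most $R^{-k}\E|h_i(\zeta)|$. Thus $|h_i(te_i)-h_i(0)|\le(R-1)^{-1}\E|h_i(\zeta)|$. Apply Jensen's inequality and sum over $i$.
\end{proof}

\subsubsection{First and second differences}

Let $X,X',\tilde X,\tilde X'$ be four independent samples. Split $\{1,\dots,n\}$ into $\lceil256/\delta\rceil$ fixed \emph{groups} of almost equal size. Let $\mathcal G$ be the event that, for every $V\in\mathcal V$:
\begin{itemize}
\item $|\nu_n(V)-\rho(V)|\le\delta\rho(V)/2$;
\item for each group $I$, at most $\delta n\rho(V)/16$ of the $4|I|$ points with index in $I$ lie in $V$.
\end{itemize}
By Chernoff's bound, if $C_0$ is large enough, then
\begin{equation}\label{eq:good}
\Pb(\mathcal G^c)\le Cn\,e^{-cn\eps^m}\le Cn^{-20}.
\end{equation}
The same bound holds if the samples are drawn from any density between $(1-\delta/4)\rho$ and $(1+\delta/4)\rho$.

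Put $\sigma_i=(\delta_{x_i'}-\delta_{x_i})/n$, $\tau_i=(\delta_{\tilde x_i}-\delta_{x_i})/n$ and $\tau_i'=(\delta_{\tilde x_i'}-\delta_{x_i})/n$. On $\mathcal G$, a sum $\sum_{i\in I}\zeta_i\sigma_i$ over one group, with $\zeta\in\mathbb D_2$, has variation at most $\delta\rho(V)/8$ on each cell. The same is true with $\tau_i$ or $\tau_i'$ in place of $\sigma_i$. We may therefore add up to three such sums to $\nu_n$ without leaving $\mathcal A$.

For $\Omega\subset\{1,\dots,n\}$, let $X^\Omega$ be $X$ with $x_i$ replaced by $x_i'$ for $i\in\Omega$. A superscript $(j)$ means that the pair $(x_j,x_j')$ is replaced by $(\tilde x_j,\tilde x_j')$. For a stable statistic $W$, set
\[
a_i=W(X^{\{i\}})-W(X),\qquad H_{ji}=a_i^{(j)}-a_i.
\]

\begin{lemma}\label{lem:diff}
On $\mathcal G$, for all $\alpha\in\mathbb C^n$,
\begin{gather}
|a|_4\le C,\qquad|H\alpha|_4\le C|\alpha|_\infty,\qquad|H\alpha|_2\le C|\alpha|_4,\label{eq:H}\\
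\frac1n\sum_j\Big(\sum_iH_{ji}^2\Big)^2\le C,\qquad\frac1n\sum_{i,j}H_{ji}^2|\alpha_i|^2\le C|\alpha|_4^2.\label{eq:H2}
\end{gather}
\end{lemma}

\begin{proof}
Fix a group $I$. For $\zeta\in\mathbb D_2$, put
\[
\nu^\zeta=\nu_n+\sum_{i\in I}\zeta_i\sigma_i,\qquad g_j(\zeta)=n\big(\Phi(\nu^\zeta+\tau_j)-\Phi(\nu^\zeta)\big).
\]
For $j$ in a group $I'$ we have $g_j(\zeta)=\int_0^1h_j(te_j)\,dt$, where
\[
h_j(\xi)=\Phi'(\nu;\tilde x_j)-\Phi'(\nu;x_j),\qquad\nu=\nu^\zeta+\sum_{k\in I'}\xi_k\tau_k.
\]
By \eqref{eq:stable} and the cell counts, $\sum_{j\in I'}|h_j|^4\le Cn$ on $\mathbb D_2$. Lemma~\ref{lem:poly}(b), summed over the groups $I'$, gives $|g(\zeta)|_4\le C$. The same argument at $\zeta=0$ applies to $\sigma_j$ and $\tau_j'$. It bounds $|a|_4$, and also $|(H_{jj})_j|_4$, since $a_j^{(j)}=n(\Phi(\nu_n+\tau_j')-\Phi(\nu_n+\tau_j))$.

For all $i,j$, define
\[
\hat H_{ji}=n\big(\Phi(\nu_n+\sigma_i+\tau_j)-\Phi(\nu_n+\sigma_i)-\Phi(\nu_n+\tau_j)+\Phi(\nu_n)\big).
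\]
For $i\in I$ this equals $g_j(e_i)-g_j(0)$. Lemma~\ref{lem:poly}(a), summed over the groups $I$, gives $|\hat H\alpha|_4\le C|\alpha|_\infty$. Exchanging $\sigma$ and $\tau$ gives the same bound for the transpose. By duality, $|\hat H\alpha|_1\le C|\alpha|_{4/3}$. Riesz--Thorin interpolation with weights $2/3$ and $1/3$ now gives $|\hat H\alpha|_2\le C|\alpha|_4$.

The diagonal part of $\hat H$ obeys the same operator bounds, being the average of the conjugates of $\hat H$ by diagonal sign matrices. The diagonal part of $H$ obeys them by H\"older's inequality. Since $H$ and $\hat H$ agree off the diagonal, \eqref{eq:H} follows.

Finally, let $\zeta_i$ be independent random signs. The two sums in \eqref{eq:H2} are at most $\E_\zeta|H\zeta|_4^4$ and $\E_\zeta|H(\zeta_i\alpha_i)_i|_2^2$, respectively.
\end{proof}

\subsubsection{The covariance identity}

Let $W'$ be another stable statistic. For fixed $\Omega$, put
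\[
b_i=W'(X^{\Omega\cup\{i\}})-W'(X^{\Omega\setminus\{i\}}),\qquad K_{ji}=b_i^{(j)}-b_i.
\]
Exchanging primed and unprimed points with index in $\Omega$ turns $(b,K)$ into the pair $(a,H)$ of $W'$, up to deterministic signs depending on $i$. So $(b,K)$ satisfies \eqref{eq:H} and \eqref{eq:H2} outside an event of probability $Cn^{-20}$.

\begin{lemma}\label{lem:var}
Uniformly in $\Omega$,
\[
\E|a|_4^4+\E|b|_4^4\le C,\qquad\Var\Big(\sum_ia_ib_i\Big)\le Cn,\qquad\E\Big(\sum_ia_i|b_i|\Big)^2\le Cn.
\]
\end{lemma}

\begin{proof}
Since $|W|,|W'|\le Cn^4$, the exceptional events contribute $O(1)$ to each estimate. The first claim is then immediate.

Resampling the $j$-th pair changes $\sum_ia_ib_i$ by
\[
(Hb)_j+(Ka)_j+\sum_iH_{ji}K_{ji}.
\]
By Lemma~\ref{lem:diff} and Cauchy--Schwarz, this vector has bounded $|\cdot|_2$ norm. The Efron--Stein inequality gives the second claim.

Let $y_i=a_i|b_i|$, and let $\E_j$ integrate out the $j$-th pair. Swapping $x_i$ and $x_i'$ changes the sign of $y_i$, so $\E_iy_i=0$. The $\E_j$ are commuting orthogonal projections, and therefore
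$\E[y_iy_j]=\E[(y_i-\E_jy_i)(y_j-\E_iy_j)]$.
It follows that
\[
\E\Big(\sum_iy_i\Big)^2\le\sum_{i,j}\E\big(y_i^{(j)}-y_i\big)^2\le3\,\E\sum_{i,j}\big(H_{ji}^2b_i^2+K_{ji}^2a_i^2+H_{ji}^2K_{ji}^2\big).
\]
By \eqref{eq:H2}, this is at most $Cn$.
\end{proof}

Let $\langle\cdot\rangle$ denote the average over $\Omega$ with the probability weights $\int_0^1t^{|\Omega|}(1-t)^{n-|\Omega|}dt$. Differentiating $\sum_\Omega t^{|\Omega|}(1-t)^{n-|\Omega|}W'(X^\Omega)$ in $t$ and integrating over $[0,1]$ gives $W'(X')-W'(X)=\langle\sum_ib_i\rangle$. Multiply by a bounded function $g(X)$, take expectations, and swap $x_i$ with $x_i'$ in the $i$-th term. This gives Chatterjee's identity
\begin{equation}\label{eq:cov}
\Cov(g,W')=\frac12\Big\langle\sum_i\E\big[\big(g(X^{\{i\}})-g(X)\big)b_i\big]\Big\rangle.
\end{equation}
Set $T(W,W')=\frac12\langle\sum_ia_ib_i\rangle$. By \eqref{eq:cov} and Lemma~\ref{lem:var},
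\begin{equation}\label{eq:T}
\E T(W,W')=\Cov(W,W'),\qquad\Var T(W,W')\le Cn.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
(1) Take $W'=W$. Let $\varsigma^2=\Var W$, $F=(W-\E W)/\varsigma$ and $T=T(W,W)$. Let $f$ be the bounded solution of Stein's equation
\[
f'(x)-xf(x)=\mathbf 1_{x\le t}-\Pb(Z\le t).
\]
By \cite[Lemma 2.3]{CGS}, $|f'|\le1$, $|xf(x)|\le1$, and $xf(x)$ is increasing. Hence $h(x)=xf(x)+\mathbf 1_{x>t}$ is increasing, $|h|\le2$, and $|f'(x)-f'(y)|\le|h(x)-h(y)|$. Consequently
\[
|f(x+y)-f(x)-yf'(x)|\le y\big(h(x+y)-h(x)\big).
\]
Using \eqref{eq:cov} with $g=f(F)$, we obtain
\begin{align*}
\big|\E[Ff(F)]-\varsigma^{-2}\E[f'(F)T]\big|
&\le\frac1{2\varsigma^2}\Big\langle\sum_i\E\big[a_i|b_i|\big(h(F+a_i/\varsigma)-h(F)\big)\big]\Big\rangle\\
&=-\frac1{\varsigma^2}\Big\langle\E\Big[h(F)\sum_ia_i|b_i|\Big]\Big\rangle\le\frac{C\sqrt n}{\varsigma^2}.
\end{align*}
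The equality comes from swapping $x_i$ and $x_i'$, and the last bound from Lemma~\ref{lem:var}. By \eqref{eq:T}, also $|\E[f'(F)(1-T/\varsigma^2)]|\le C\sqrt n/\varsigma^2$. Stein's equation gives (1).

(2) Now $W$ and $a_i$ are vectors. Apply \eqref{eq:cov} with $g=f(F)$ and $W'=W_k$, and use the trapezoid rule
\[
f(x+y)-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(x+y)\big)\cdot y+O(\|\nabla^3f\|_\infty|y|^3).
\]
The two gradient terms contribute equally, again by swapping. Since $\sum_i\E|a_i|^3|b_i|\le Cn$, we get
\begin{equation}\label{eq:trap}
\E[F_kf(F)]=\frac1n\sum_j\E\big[\partial_jf(F)\,T(W_j,W_k)\big]+O\big(n^{-1}\|\nabla^3f\|_\infty\big).
\end{equation}
Take $F^*$ independent of the samples, and let $F^t=\sqrt tF+\sqrt{1-t}F^*$. By \eqref{eq:trap} and Gaussian integration by parts,
\[
\frac d{dt}\E h(F^t)=\frac1{2n}\sum_{j,k}\Cov\big(\partial_{jk}h(F^t),T(W_j,W_k)\big)+O\big(n^{-1}\|\nabla^4h\|_\infty\big).
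\]
Use \eqref{eq:T} and integrate over $t\in(0,1)$.
\end{proof}

\subsection{A Gradient Estimate for Admissible Measures}

This subsection is deterministic. Put $w(x,y)=\eps^{-m-2}\eta(|x-y|/\eps)$. For a complex measure $\nu$ and bounded Borel functions $u,v:\M\to\mathbb C$, define at every $x\in\M$
\begin{align*}
L_\nu u(x)&=\int w(x,y)\big(u(x)-u(y)\big)\,d\nu(y),\\
\Gamma_\nu(u,v)(x)&=\int w(x,y)\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)\,d\nu(y).
\end{align*}
The form
\[
Q_\nu(u,v)=\tfrac12\int\Gamma_\nu(u,v)\,d\nu=\int v\,L_\nu u\,d\nu
\]
is bilinear and symmetric. Below, $\|\cdot\|_\infty$ is the supremum over all points, and $\|\cdot\|_p$ is taken with respect to volume. We measure gradients by
\[
D_ru(x)=\eps^{-1}\sup_{y,y'\in B(x,r\eps)}|u(y)-u(y')|,\qquad D=D_2.
\]
Joining points by chains with steps shorter than $\eps$ gives $D_4u(x)\le C\eps^{-m}\int_{B(x,5\eps)}Du$. Hence
\begin{equation}\label{eq:chain}
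\|D_4u\|_p\le C\|Du\|_p.
\end{equation}
If $\nu$ is admissible and $x,x'$ lie in the same cell, then
\begin{equation}\label{eq:dom}
\int w(x',y)\,|u(x')-u(y)|\,|v(x')-v(y)|\,d|\nu|(y)\le C\,Du(x)\,Dv(x).
\end{equation}
Since $|\nu|(V)\le2\rho(V)$, bounds of this kind turn integrals against $|\nu|$ into volume integrals, cell by cell.

Extend $\eta$ by $\eta(0)$ to negative arguments, and for $0<s\le1$ put
\[
\omega_s(x,y)=\eps^{-m-2}\big[\eta(|x-y|/\eps-s)-\eta(|x-y|/\eps+s)\big].
\]
This bounds the change in $w$ when $|x-y|$ moves by at most $s\eps$. We have $\int_0^\infty[\eta(r-s)-\eta(r+s)]\,dr\le2s\eta(0)$, so polar coordinates give
\begin{equation}\label{eq:omega}
\int_\M\omega_s(x,y)\,dy\le Cs\eps^{-2}.
\end{equation}

\begin{lemma}\label{lem:cell}
There is $s_0>0$ such that, for $s\le s_0$ and every $s$-admissible $\nu$, the degree $\deg(x)=\int w(x,y)\,d\nu(y)$ satisfies $|\deg|\ge c\eps^{-2}$, and
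\begin{gather}
D_{2s}u(x)\le Cs\,Du(x)+C\eps\sup_{B(x,\eps)}|L_\nu u|,\label{eq:fine}\\
|Q_\nu(u,v)-Q_\rho(u,v)|\le C\int_\M\big(s\,Du\,Dv+D_{2s}u\,Dv+Du\,D_{2s}v\big)\,dx.\label{eq:compare}
\end{gather}
The constants do not depend on $s$.
\end{lemma}

\begin{proof}
On each cell,
\begin{multline}\label{eq:cellid}
\int_Vf\,d\nu-\int_Vf\,d\rho=\frac1{\rho(V)}\iint_{V\times V}\big(f(y')-f(y)\big)\,d\nu(y')\,d\rho(y)\\
+\Big(\frac{\nu(V)}{\rho(V)}-1\Big)\int_Vf\,d\rho.
\end{multline}
With \eqref{eq:omega}, this gives $\deg(x)=\int w(x,y)\,d\rho(y)+O(s\eps^{-2})$, and hence the degree bound.

Let $d(x,x')<2s\eps$. If $y,y'$ share a cell, then $|w(x',y')-w(x,y')|\le\omega_{3s}(x,y)$. Hence $\int|w(x',\cdot)-w(x,\cdot)|\,d|\nu|\le Cs\eps^{-2}$. Now \eqref{eq:fine} follows from the identity
\begin{multline*}
\deg(x')\big(u(x')-u(x)\big)=L_\nu u(x')-L_\nu u(x)\\
+\int\big(w(x',y)-w(x,y)\big)\big(u(y)-u(x)\big)\,d\nu(y).
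\end{multline*}

For \eqref{eq:compare}, use \eqref{eq:cellid} for $\nu\otimes\nu$ and $\rho\otimes\rho$ on products of cells, with $f(x,y)=w(x,y)(u(x)-u(y))(v(x)-v(y))$. Write $e=D_{2s}u\,Dv+Du\,D_{2s}v$. If $(x',y')$ lies in the product cell of $(x,y)$, then
\[
|f(x',y')-f(x,y)|\le\eps^2\omega_{3s}(x,y)\,Du(x)Dv(x)+\eps^2w(x,y)\big(e(x)+e(y)\big).
\]
Integrate and use \eqref{eq:omega}.
\end{proof}

Fix $p=\max\{8,m+1\}$, and let $p'$ be the dual exponent.

\begin{proposition}\label{prop:CZ}
There is $\delta_*>0$ such that, for all small $\eps$, all $\delta_*$-admissible $\nu$ and all bounded Borel $u$,
\[
\|Du\|_p\le C\|u\|_*,\qquad\text{where }\|u\|_*:=\|u\|_\infty+\|L_\nu u\|_\infty.
\]
\end{proposition}

\begin{proof}
We choose in turn a smoothing scale $s$, a chart radius $r$ and $\delta_*\le s$, a partition of unity, a number $\mu\ge1$, and an upper bound on $\eps$.

Use normal coordinates to identify a ball $B(x_0,3r)$ with a ball in $\R^m$. The coordinate, geodesic and ambient distances then agree up to factors $1+O(r)$. Let $\chi$ be smooth and supported in $B(x_0,r)$, and extend $U=\chi u$ by zero to $\R^m$. For $\delta_*\le t\le s_0$ the measure $\nu$ is $t$-admissible, so \eqref{eq:fine} and the product rule give
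\begin{equation}\label{eq:fineU}
D_{2t}U\le Ct\,DU+C_\chi\|u\|_*.
\end{equation}

\emph{Step 1: smoothing.} Let $\varphi_0$ be a smooth even probability density supported in the ball of radius $1/2$, and let $\varphi(x)=(s\eps)^{-m}\varphi_0(x/s\eps)$. Put $\tilde U=\varphi*\varphi*U$. Then
\[
|U-\varphi*\tilde U|\le\eps D_{2s}U,\qquad D(\varphi*\tilde U)(x)\le C_s\eps^{-m}\int_{|y-x|<4\eps}|\nabla\tilde U|\,dy.
\]
By \eqref{eq:fineU} and \eqref{eq:chain},
\[
\|DU\|_p\le C_s\|\nabla\tilde U\|_p+Cs\|DU\|_p+C_\chi\|u\|_*.
\]
Fix $s$ with $Cs\le1/2$, and from now on let constants depend on $s$. All norms are finite, so
\begin{equation}\label{eq:step1}
\|DU\|_p\le C\|\nabla\tilde U\|_p+C_\chi\|u\|_*.
\end{equation}

\emph{Step 2: a test function.} Let $L^0$ and $Q^0$ be the analogues of $L_\nu$ and $Q_\nu$ for Lebesgue measure on $\R^m$. The symbol of $L^0$ is $\eps^{-2}q(\eps\xi)$, where
\[
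q(\xi)=\int_{\R^m}\eta(|y|)\big(1-\cos(y\cdot\xi)\big)\,dy.
\]
We have $q(\xi)\ge c\min\{|\xi|^2,1\}$ and $|\nabla q(\xi)|\le C|\xi|$, and all derivatives of $q$ are bounded. So, uniformly in $\tau>0$,
\[
\big|\partial^\alpha(q+\tau^2)^{-1}\big|\le
\begin{cases}C_\alpha|\xi|^{-|\alpha|}(|\xi|^2+\tau^2)^{-1},&|\xi|\le1,\\ C_\alpha(1+\tau^2)^{-1},&|\xi|\ge1.\end{cases}
\]
Since $\hat\varphi_0$ is a Schwartz function, the derivatives of order $\alpha$ of
\[
\hat\varphi_0(s\xi)\frac{\xi_i\xi_j}{q(\xi)+\tau^2}\qquad\text{and}\qquad\hat\varphi_0(s\xi)\frac{\tau\xi_i}{q(\xi)+\tau^2}
\]
are bounded by $C_\alpha|\xi|^{-|\alpha|}$. By Mikhlin's theorem, these functions and their dilates are $L^{p'}$ multipliers, uniformly in $\tau$. We take $\tau=\mu\eps$.

Given $g\in C_c^\infty(\R^m)$ with $\|g\|_{p'}\le1$, put
\[
v_1=(L^0+\mu^2)^{-1}\partial_i(\varphi*g),\qquad v=\varphi*v_1.
\]
The multiplier bounds give $\|\nabla v_1\|_{p'}+\mu\|v_1\|_{p'}\le C$. The function
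\[
v^*(x)=\sup_{|y-x|<5\eps}\big(|\nabla v(y)|+\mu|v(y)|\big)
\]
is at most a constant times a local average of $|\nabla v_1|+\mu|v_1|$. So $\|v^*\|_{p'}\le C$, independently of $\mu$. Moreover,
\begin{equation}\label{eq:step2}
\Big|\int g\,\partial_i\tilde U\Big|=\Big|Q^0(U,v)+\mu^2\int Uv\Big|\le|Q^0(U,v)|+C_\chi\mu\|u\|_*.
\end{equation}

\emph{Step 3: comparison of the forms.} Only pairs of points in $B(x_0,2r)$ contribute to the forms below. There the flat kernel differs from $w$ by at most $\omega_{Cr}$. Also, the measure $\rho$ has coordinate density $\rho(x_0)+o(1)$ as $r\to0$, uniformly in $x_0$. Thus
\[
|\rho(x_0)^2Q^0(U,v)-Q_\rho(U,v)|\le\vartheta(r)\|DU\|_p,\qquad\vartheta(r)\to0\text{ as }r\to0.
\]
In the chart, $Dv\le Cv^*$ and $D_{2\delta_*}v\le C\delta_*v^*$. So \eqref{eq:compare} and \eqref{eq:fineU} give
\[
|Q_\rho(U,v)-Q_\nu(U,v)|\le C\delta_*\|DU\|_p+C_\chi\|u\|_*.
\]
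The difference $Q_\nu(\chi u,v)-Q_\nu(u,\chi v)$ is the integral against $\nu\otimes\nu$ of
\[
\tfrac12w(x,y)\big(\chi(x)-\chi(y)\big)\big[u(y)\big(v(x)-v(y)\big)-v(y)\big(u(x)-u(y)\big)\big].
\]
Estimating cell by cell, it is at most $C_\chi(\|u\|_\infty+\mu^{-1}\|Du\|_p)$ in modulus. Finally, $|Q_\nu(u,\chi v)|=|\int\chi v\,L_\nu u\,d\nu|\le C_\chi\|u\|_*$.

Insert these bounds in \eqref{eq:step2}, take the supremum over $g$ and $i$, and use \eqref{eq:step1}. We obtain
\[
\|DU\|_p\le C\big(\vartheta(r)+\delta_*\big)\|DU\|_p+C_\chi\big(\mu\|u\|_*+\mu^{-1}\|Du\|_p\big).
\]
Choose $r$ and $\delta_*$ to absorb the first term. Sum over a finite partition of unity, and then choose $\mu$ to absorb $\|Du\|_p$.
\end{proof}

\subsection{Convergence of Resolvents}

Let $\varrho$ be a continuous positive density. It will equal $\rho$ except in Section~\ref{sec:sharp}. Suppose that $\eps_j\to0$ and that $\nu_j$ is $\delta_*$-admissible for $\rho$ at scale $\eps_j$. We say that $\nu_j$ \emph{converges finely} to $\varrho$ if there are $s_j\to0$, measures $\nu_j'$ and sets $F_j$ such that:
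\begin{itemize}
\item $\nu_j'$ is $s_j$-admissible for $\varrho$, and $\nu_j=\nu_j'$ outside $F_j$;
\item the volume of the $4\eps_j$-neighborhood $E_j$ of $F_j$ tends to zero.
\end{itemize}
This implies weak convergence of $\nu_j$ to $\varrho$. It holds with $\varrho=\rho$ whenever $\nu_j$ is $\delta_j$-admissible and $\delta_j\to0$. Write $L_j=L_{\nu_j}$.

\begin{lemma}\label{lem:compact}
Let $\nu_j$ converge finely to $\varrho$, and let $\|v_j\|_\infty+\|L_jv_j\|_\infty\le C$.
\begin{enumerate}
\item A subsequence of $v_j$ converges uniformly to some $v\in W^{1,p}(\M)$.
\item If $v_j\to v$ and $L_jv_j\to g\in C(\M)$ uniformly, then $\Delta_\varrho v=g$.
\item Suppose that $\nu_j\ge0$, and that $v_j\to v$ and $\tilde v_j\to\tilde v$ are as in \textup{(2)}. If smooth functions $\phi,\tilde\phi$ are within $\gamma\le1$ of $v,\tilde v$ in $H^1$, then
\[
\limsup_j\big\|\Gamma_{\nu_j}(v_j,\tilde v_j)-2\varrho\nabla\phi\cdot\nabla\tilde\phi\big\|_{L^1(\nu_j)}\le C\gamma.
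\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Proposition~\ref{prop:CZ} gives $\|Dv_j\|_p\le C$. Let $v_j^\circ$ be a smooth average of $v_j$ over balls of radius $\eps_j$. Then $|\nabla v_j^\circ|\le CDv_j$, and
\[
|v_j-v_j^\circ|(x)\le\eps_j\inf_{B(x,\eps_j)}Dv_j\le C\eps_j^{1-m/p}.
\]
Since $p>m$, the embedding of $W^{1,p}(\M)$ in $C(\M)$ is compact, and (1) follows.

(2) Let $\phi$ be smooth. By \eqref{eq:dom},
\[
|Q_{\nu_j}(v_j,\phi)-Q_{\nu_j'}(v_j,\phi)|\le C\int_{E_j}Dv_j\to0.
\]
For $x\notin E_j$ we have $L_{\nu_j'}v_j=L_jv_j$ on $B(x,\eps_j)$. So \eqref{eq:fine} gives $D_{2s_j}v_j\le C(s_jDv_j+\eps_j)$ outside $E_j$. On $E_j$ we use $D_{2s_j}v_j\le Dv_j$. Hence $\|D_{2s_j}v_j\|_1\to0$, and \eqref{eq:compare} gives $Q_{\nu_j'}(v_j,\phi)-Q_\varrho(v_j,\phi)\to0$.

Replacing $\varrho$ by a nearby smooth density $\tilde\varrho$ changes $Q_\varrho(v_j,\phi)$ by $O(\|\varrho-\tilde\varrho\|_\infty)$. Furthermore, $L_{\tilde\varrho}\phi\to\Delta_{\tilde\varrho}\phi$ uniformly. Indeed, replacing $|x-y|$ by $d(x,y)$ in the kernel costs $O(\eps_j)$, by \eqref{eq:omega} with $s=C\eps_j^2$, and the rest is Taylor expansion in normal coordinates. Thus $Q_{\tilde\varrho}(v_j,\phi)\to\int v\,\Delta_{\tilde\varrho}\phi\,\tilde\varrho\,dx$. Integrating by parts and letting $\tilde\varrho\to\varrho$, we get
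\begin{equation}\label{eq:weak}
Q_{\nu_j}(v_j,\phi)\to\int\nabla v\cdot\nabla\phi\,\varrho^2\,dx.
\end{equation}
The left side equals $\int\phi\,L_jv_j\,d\nu_j$, which tends to $\int\phi g\varrho\,dx$. This proves (2).

(3) By \eqref{eq:cellid} and Taylor expansion, $\Gamma_{\nu_j'}(\phi,\tilde\phi)\to2\varrho\nabla\phi\cdot\nabla\tilde\phi$ uniformly. The function $\Gamma_{\nu_j}(\phi,\tilde\phi)$ is bounded, and it agrees with $\Gamma_{\nu_j'}(\phi,\tilde\phi)$ outside a set of $\nu_j$-measure at most $2\rho(E_j)$. So it has the same limit in $L^1(\nu_j)$. Also, by (2),
\[
Q_{\nu_j}(v_j,\bar v_j)\to\int\bar vg\varrho\,dx=\int|\nabla v|^2\varrho^2\,dx.
\]
Expanding the square and using \eqref{eq:weak}, we find
\[
Q_{\nu_j}(v_j-\phi,\overline{v_j-\phi})\to\int|\nabla(v-\phi)|^2\varrho^2\,dx\le C\gamma^2.
\]
The same holds for $\tilde v_j-\tilde\phi$, and Cauchy--Schwarz gives (3).
\end{proof}

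\begin{lemma}\label{lem:res}
Let $\mathcal C$ be a circle in $\mathbb C$ that avoids the spectrum of $\Delta_\rho$ and encloses $k$ eigenvalues, counted with multiplicity. If $\delta\le\delta_*$ and $\eps$ are small enough, then for every finitely supported $\delta$-admissible $\nu$:
\begin{enumerate}
\item $(L_\nu-z)^{-1}$ exists on bounded Borel functions and has norm at most $C$, for all $z\in\mathcal C$;
\item the projection $P_\nu=\frac1{2\pi i}\oint_{\mathcal C}(z-L_\nu)^{-1}dz$ has rank $k$.
\end{enumerate}
If such measures $\nu_j$ converge finely to $\rho$, and $f_j\to f\in C(\M)$ uniformly, then
\begin{equation}\label{eq:resconv}
(L_j-z)^{-1}f_j\to(\Delta_\rho-z)^{-1}f\quad\text{uniformly on }\M,\text{ for each }z\in\mathcal C.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no bound $\|v\|_\infty\le C\|(L_\nu-z)v\|_\infty$ holds. Then there are $\delta_j,\eps_j\to0$, corresponding measures $\nu_j$, points $z_j\to z$ of $\mathcal C$, and functions with $\|v_j\|_\infty=1$ and $(L_j-z_j)v_j\to0$. Lemma~\ref{lem:compact} produces $v\ne0$ with $\Delta_\rho v=zv$, a contradiction. The operator $L_\nu-z$ is a finite-rank perturbation of multiplication by $\deg-z$, which is invertible by Lemma~\ref{lem:cell}. So injectivity implies invertibility, and (1) holds.

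By (1) and Lemma~\ref{lem:compact}, the sequence in \eqref{eq:resconv} is precompact, and each limit point solves $(\Delta_\rho-z)v=f$. This proves \eqref{eq:resconv}. By dominated convergence, $P_{\nu_j}f_j\to Pf$, where $P$ is the corresponding projection of $\Delta_\rho$.

Suppose that (2) fails along a sequence with $\delta_j,\eps_j\to0$. Since $P_{\nu_j}u_a\to u_a$ for the $k$ enclosed eigenfunctions, the rank must eventually exceed $k$. Choose $v_j=P_{\nu_j}v_j$ with $\|v_j\|_\infty=1$ and $\int v_ju_a\,d\nu_j=0$ for these $a$. The functions $L_jv_j=\frac1{2\pi i}\oint z(z-L_j)^{-1}v_j\,dz$ are uniformly bounded. So a subsequence of $v_j$ converges to some $v\neq0$. Then $v=Pv$, while $v$ is orthogonal to the range of $P$. This is a contradiction.
\end{proof}

\subsection{The Effective Matrix}\label{sec:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(1)]
Apply Lemma~\ref{lem:res} to small circles around the distinct values among $\lambda_1,\dots,\lambda_l$, and to one circle that encloses all of these circles but not $\lambda_{l+1}$. Fix a cluster $J$, with eigenvalue $\lambda$, small circle $\mathcal C$ and projection $P_\nu$. For $a,b\in J$, put
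\[
\mathsf M_{ab}(\nu)=\int u_a\,P_\nu u_b\,d\nu,\qquad\mathsf N_{ab}(\nu)=\int u_a\,(L_\nu-\lambda)P_\nu u_b\,d\nu.
\]
By \eqref{eq:resconv}, $\mathsf M\to\mathrm{Id}$ and $\mathsf N\to0$ under fine convergence to $\rho$. We can therefore fix $\delta$ and $\eps_0$ so small that $\|\mathsf M-\mathrm{Id}\|\le1/2$ on $\mathcal A$. Define
\[
\Phi_J(\nu)=\lambda\,\mathrm{Id}+\mathsf M^{-1/2}\,\mathsf N\,\mathsf M^{-1/2},
\]
where $\mathsf M^{-1/2}$ is given by the binomial series. This function is bounded on $\mathcal A$. It is holomorphic because $L_\nu$ is linear in $\nu$.

Suppose that $\nu_n\in\mathcal A$. Restriction to the sample is surjective and intertwines $L_{\nu_n}$ with $\Delta_n$. On its kernel, $L_{\nu_n}$ is multiplication by $\deg\ge c\eps^{-2}$, so $P_{\nu_n}$ vanishes there. Restriction therefore maps the range of $P_{\nu_n}$ isomorphically onto the corresponding spectral subspace of $\Delta_n$. Counting ranks for all the circles shows that the eigenvalues of $\Delta_n$ inside $\mathcal C$ are exactly $(\hl_j)_{j\in J}$.

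The functions $P_{\nu_n}u_a$, $a\in J$, have invertible Gram matrix $\mathsf M$, so they form a basis of this subspace. In this basis the quadratic form of $\Delta_n-\lambda$ has matrix $\mathsf N$. Hence $\Phi_J(\nu_n)$ is real symmetric with eigenvalues $(\hl_j)_{j\in J}$. Set
\[
A_n=\begin{cases}\bigoplus_J\Phi_J(\nu_n),&\nu_n\in\mathcal A,\\ \operatorname{diag}(\hl_1,\dots,\hl_l),&\text{otherwise}.\end{cases}
\]
Then $|A_n|\le C\eps^{-m-2}\le Cn^3$.

It remains to bound the derivative. For $z\in\mathcal C$, let $v_a=(L_\nu-z)^{-1}u_a$ and $\mathsf R_{ab}=\int u_av_b\,d\nu$. Then
\begin{equation}\label{eq:MN}
\mathsf M=-\frac1{2\pi i}\oint\mathsf R\,dz,\qquad\mathsf N=-\frac1{2\pi i}\oint(z-\lambda)\mathsf R\,dz.
\end{equation}
The derivative of $v_b$ in the direction $\delta_x$ is $-(L_\nu-z)^{-1}L_{\delta_x}v_b$. The resolvent is symmetric with respect to $\nu$, so
\begin{align}
\mathsf R'_{ab}(\nu;x)&=u_a(x)v_b(x)-\int w(x,y)\,v_a(y)\big(v_b(y)-v_b(x)\big)\,d\nu(y)\notag\\
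&=\big(u_av_b+v_au_b+zv_av_b-\Gamma_\nu(v_a,v_b)\big)(x).\label{eq:Rprime}
\end{align}
The second line uses $L_\nu v_b=u_b+zv_b$. Lemma~\ref{lem:res} and Proposition~\ref{prop:CZ} give $\|v_a\|_\infty+\|Dv_a\|_8\le C$. By \eqref{eq:dom},
\[
\sum_{V\in\mathcal V}\rho(V)\sup_V|\mathsf R'_{ab}|^4\le C\int_\M(1+Dv_a\,Dv_b)^4\,dx\le C.
\]
By \eqref{eq:MN} and Minkowski's inequality, the same bound holds for $\mathsf M'$ and $\mathsf N'$. The chain rule gives it for $\Phi_J'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(2)]
We work with one block. Write $\Phi=\Phi_J$ and $\Psi^0=\Psi_J+\lambda\,\mathrm{Id}$, and put $N=n\eps^m$, which tends to infinity.

\emph{Step 1: fine convergence of $\nu_n$.} Choose $s\to0$ with $Ns^{2m+2}\to\infty$, and take the Voronoi partition of a maximal $s\eps/2$-separated set. Call a cell bad if $|\nu_n(V)-\rho(V)|\ge s\rho(V)$. By Chebyshev's inequality, this has probability at most $C/(Ns^{m+2})$. The $4\eps$-neighborhood of the bad cells thus has expected volume at most $C/(Ns^{2m+2})\to0$. Replacing $\nu_n$ by $\rho$ on the bad cells gives an $s$-admissible measure. In view of \eqref{eq:good}, every subsequence has a further subsequence along which, almost surely, $\nu_n\in\mathcal A$ eventually and $\nu_n$ converges finely to $\rho$.

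\emph{Step 2: convergence of the derivative.} Along such a subsequence, $v_a\to u_a/(\lambda-z)$ uniformly. Choose smooth $\phi_a$ within $\gamma$ of $u_a$ in $H^1$. By \eqref{eq:Rprime} and Lemma~\ref{lem:compact}(3), for each $z\in\mathcal C$ the function $\mathsf R'_{ab}$ is asymptotically within $C\gamma$, in $L^1(\nu_n)$, of
\[
\frac{2u_au_b}{\lambda-z}+\frac{zu_au_b-2\rho\nabla\phi_a\cdot\nabla\phi_b}{(\lambda-z)^2}.
\]
These norms are bounded uniformly in $z$. So \eqref{eq:MN}, Fatou's lemma and the residue theorem give
\[
\limsup\big\|\mathsf N'_{ab}-\big(2\rho\nabla\phi_a\cdot\nabla\phi_b-\lambda u_au_b\big)\big\|_{L^1(\nu_n)}\le C\gamma.
\]
We also have $\E\|\nabla\phi_a\cdot\nabla\phi_b-\nabla u_a\cdot\nabla u_b\|_{L^1(\nu_n)}\le C\gamma$. As $\gamma$ is arbitrary, $\|\mathsf N'-\Psi^0\|_{L^1(\nu_n)}\to0$ in probability.

Since $\mathsf M\to\mathrm{Id}$, $\mathsf N\to0$, and $\mathsf M',\mathsf N'$ are bounded in $L^4(\nu_n)$, the same holds with $\Phi'$ in place of $\mathsf N'$. By \eqref{eq:stable} and $\Psi^0\in L^4(\rho)$, the quantity $\E[\mathbf 1_{\mathcal G}\|\Phi'-\Psi^0\|^4_{L^4(\nu_n)}]$ is bounded. Uniform integrability and interpolation give
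\begin{equation}\label{eq:L2}
\E\Big[\mathbf 1_{\mathcal G}\,\frac1n\sum_i|\Phi'(\nu_n;x_i)-\Psi^0(x_i)|^2\Big]\to0.
\end{equation}

\emph{Step 3: removing one point.} Extend $\Phi$ by zero outside $\mathcal A$, and let
\[
r_i=n\big((A_n)_J-\Phi(\nu_n-\delta_{x_i}/n)\big).
\]
On $\mathcal G$, split the indices into at most $CN$ classes, each having at most one point in every cell of $\mathcal V$. For a class $I$, the measure $\nu_n-\sum_{i\in I}\zeta_i\delta_{x_i}/n$ stays in $\mathcal A$ when $|\zeta_i|\le cN$. Let $h_i(\zeta)$ be the value of $\Phi'(\,\cdot\,;x_i)$ at this measure, so that $r_i=\int_0^1h_i(te_i)\,dt$. Lemma~\ref{lem:poly}(b) with $R=cN$, summed over the classes, gives
\begin{equation}\label{eq:loo}
\frac1n\sum_i|r_i-\Phi'(\nu_n;x_i)|^4\le CN^{-3}\quad\text{on }\mathcal G.
\end{equation}

The matrix $n(A_n)_J-\sum_j\Psi^0(x_j)$ differs by $r_i-\Psi^0(x_i)$ from a function that does not depend on $x_i$. By the Efron--Stein inequality, the variances of its entries are at most $\sum_i\E|r_i-\Psi^0(x_i)|^2$. This is $o(n)$ by \eqref{eq:L2}, \eqref{eq:loo} and \eqref{eq:good}.
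\end{proof}

\section{Non-Gaussian limits and optimality of the rate}\label{sec:beyond}

\subsection{Limit Laws at a Repeated Eigenvalue}

\begin{lemma}\label{lem:nongauss}
Let $I$ be a subset of a cluster with $|I|\ge2$, and let $\Theta$ be a deterministic symmetric matrix. Then $\lambda_{\min}(\Theta+G_I)$ is neither Gaussian nor constant.
\end{lemma}

\begin{proof}
Write $G_I$ as a linear function of a standard Gaussian vector $\xi$, and let $\mathcal L$ be the range of this function. Then $h(\xi)=-\lambda_{\min}(\Theta+G_I)$ is convex and Lipschitz. Suppose that $h(\xi)$ is Gaussian with variance $s^2\ge0$.

At each point $y$ of differentiability, $h(\xi)\ge h(y)+\nabla h(y)\cdot(\xi-y)$. Comparing upper tails gives $|\nabla h(y)|\le s$. So equality holds in the Gaussian Poincar\'e inequality $\Var h\le\E|\nabla h|^2$. The Hermite expansion then shows that $h$ is affine.

It follows that $\lambda_{\min}(B)=\lim_{t\to\infty}t^{-1}\lambda_{\min}(\Theta+tB)$ is linear in $B\in\mathcal L$. Hence $\lambda_{\min}(B)=-\lambda_{\min}(-B)=\lambda_{\max}(B)$, and $\mathcal L$ consists of scalar matrices. But $\Psi_I$ has the same second moments as $G_I$, so $\Psi_I(x)\in\mathcal L$ almost everywhere. This contradicts Lemma~\ref{lem:nondeg}.
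\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Write $\sqrt n\,\E(A_n)_J=O_n\operatorname{diag}(\beta)O_n^T$, with $O_n$ orthogonal and $\beta_k\le\dots\le\beta_l$. Weyl's inequality and Theorem~\ref{thm:matrix}(2) give
\begin{equation}\label{eq:weyl}
\E\big(\sqrt n\,\hl_j-\beta_j\big)^2\le C.
\end{equation}
This proves tightness. It also shows that \eqref{eq:split} is equivalent to $\beta_{j+1}-\beta_j\to\infty$.

Every subsequence has a further subsequence along which $O_n\to O$, the numbers $\sqrt n\,\E\hl_j-\beta_j$ converge, and the gaps $\beta_{j+1}-\beta_j$ converge in $[0,\infty]$. Cut $J$ into intervals $I$ at the infinite gaps, and let $\Theta_I=\lim\operatorname{diag}(\beta_j-\beta_{\min I})_{j\in I}$. The numbers $\sqrt n\,\hl_j$ are the eigenvalues of $\operatorname{diag}(\beta)+\Xi_n$, where $\Xi_n\dto O^TG_JO$. This limit is the matrix $G_J$ of a rotated basis, which we now adopt.

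Define an antisymmetric matrix $S$ by $S_{ij}=(\Xi_n)_{ij}/(\beta_i-\beta_j)$ if $i,j$ lie in different intervals, and $S_{ij}=0$ otherwise. Then $S\to0$ in probability. The commutator $[S,\operatorname{diag}(\beta)]$ is minus the off-block part of $\Xi_n$, so it is tight, and the higher commutators tend to zero. Hence
\[
e^S\big(\operatorname{diag}(\beta)+\Xi_n\big)e^{-S}=\operatorname{diag}(\beta)+\bigoplus_I(\Xi_n)_I+o_{\Pb}(1).
\]
Weyl's inequality now gives (1).

Intervals with one element give jointly Gaussian coordinates. By Lemma~\ref{lem:nongauss}, the first coordinate of any longer interval is not Gaussian. This proves (2) and (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
The eigenspace of $J$ is a space of spherical harmonics, of dimension at least two. The group $O(m+1)$ acts irreducibly on it by orthogonal matrices $\pi(g)$. Replacing $X$ by $gX$ conjugates $\mathsf M$ and $\mathsf N$ by $\pi(g)$. It therefore conjugates $(A_n)_J$ whenever both empirical measures lie in $\mathcal A$. By \eqref{eq:good}, the matrix $B_n=\E(A_n)_J$ satisfies
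\[
B_n=\pi(g)B_n\pi(g)^T+O(1/n),
\]
uniformly in $g$. Average over $g$. A symmetric matrix commuting with an irreducible representation is scalar, so $B_n$ is within $O(1/n)$ of a scalar matrix. The stated limit follows from Theorem~\ref{thm:matrix}(2), since \eqref{eq:weyl} gives convergence of the means. Lemma~\ref{lem:nongauss} shows that its first coordinate is not Gaussian.

For the first nontrivial cluster, $\lambda=m\rho$ and $u_a(y)=\sqrt{m+1}\,y_a$, where we index the cluster by the coordinates of $\R^{m+1}$. Since $\nabla y_a\cdot\nabla y_b=\delta_{ab}-y_ay_b$,
\[
\Psi_{ab}(y)=\rho\,(m+2)\big(\delta_{ab}-(m+1)y_ay_b\big).
\]
The mean of $y_ay_by_cy_d$ is $(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/((m+1)(m+3))$. Therefore
\[
\E[G_{ab}G_{cd}]=\rho^2(m+2)^2\,\frac{m+1}{m+3}\Big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\frac2{m+1}\delta_{ab}\delta_{cd}\Big).
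\]
The bracket is the covariance of a traceless GOE matrix. For $m=1$ such a matrix has eigenvalues $\pm\sqrt{Z_1^2+Z_2^2}$, and $\rho=1/(2\pi)$.
\end{proof}

\subsection{Skewness and the Lower Bound}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Schauder estimates, $\psi$ is continuous. So
\[
W=n(\hl_l-\E\hl_l),\qquad S=\sum_i\psi(x_i),\qquad R=W-S
\]
are centered, symmetric and stable. Theorem~\ref{thm:eff}(2) gives $\E R^2=o(n)$.

\emph{Step 1: reduction to a mixed moment.} Let $W_1,W_2,W_3$ be centered and stable. Apply \eqref{eq:trap} to $f(x)=x_1x_2$, for which there is no error term. We get
\begin{equation}\label{eq:triple}
\E[W_1W_2W_3]=\E[W_1T(W_2,W_3)]+\E[W_2T(W_1,W_3)].
\end{equation}
By \eqref{eq:T}, this is at most $C\sqrt n\,(\|W_1\|_{L^2}+\|W_2\|_{L^2})$ in modulus. Hence $\E R^3$ and $\E[R^2S]$ are $o(n)$, and
\begin{equation}\label{eq:third}
\E W^3=n\int\psi^3\rho\,dx+3\,\E[RS^2]+o(n).
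\end{equation}

\emph{Step 2: tilting the density.} For small $t$, let $\E_t$ denote expectation when the samples have density $\rho_t=(1+t\psi)\rho$. Consider the polynomial $M_n(t)=\E_t[R]/n$. Then
\[
M_n''(0)=\frac1n\E\Big[R\Big(S^2-\sum_i\psi(x_i)^2\Big)\Big]=\frac1n\E[RS^2]+o(1).
\]

For $t$ in a fixed neighborhood of $0$, the bound \eqref{eq:good} holds under $\rho_t$. Also, $\lambda_l(\rho_t)$ is the only eigenvalue of $\Delta_{\rho_t}$ on or inside the small circle around $\lambda_l$. Step 1 in the proof of Theorem~\ref{thm:eff}(2) shows that $\nu_n$ converges finely to $\rho_t$, almost surely along subsequences. Apply Lemma~\ref{lem:compact} to an eigenfunction of $L_{\nu_n}$ with eigenvalue $\hl_l$ and supremum norm $1$. It shows that every limit point of $\hl_l$ is an eigenvalue of $\Delta_{\rho_t}$. Thus $\hl_l\to\lambda_l(\rho_t)$ in probability, and by \eqref{eq:good} also in mean. Consequently
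\begin{equation}\label{eq:Mn}
M_n(t)\to\lambda_l(\rho_t)-\lambda_l-t\sigma_l^2.
\end{equation}

We claim that $|M_n'''|\le C$ on this neighborhood. The variables $\alpha_i=\psi(x_i')/(1+t\psi(x_i'))$ are bounded and have mean zero under $\rho_t$. So, for any distinct $i,j,k$,
\[
M_n'''(t)=(n-1)(n-2)\,\E_t\Big[\alpha_i\alpha_j\alpha_k\sum_{\Omega\subset\{i,j,k\}}(-1)^{3-|\Omega|}R(X^\Omega)\Big].
\]
Let $i,j,k$ run over three distinct groups, which gives at least $cn^3$ triples. On $\mathcal G$, three applications of Lemma~\ref{lem:poly}(a) to the bounded holomorphic extension of $R/n$ bound the sum of the brackets by $Cn$. Averaging over the triples and using \eqref{eq:good} proves the claim.

Hence $M_n''(0)=t^{-2}\big(M_n(t)+M_n(-t)-2M_n(0)\big)+O(t)$, uniformly in $n$. The simple eigenvalue $\lambda_l(\rho_t)$ is analytic in $t$ \cite[Chapter VII]{Kato}. Use \eqref{eq:Mn} and then let $t\to0$. This gives $M_n''(0)\to\frac{d^2}{dt^2}\big|_{t=0}\lambda_l(\rho_t)$. With \eqref{eq:third}, we conclude that $\E W^3/n\to\kappa_l$.

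\emph{Step 3: the lower bound.} Suppose that $\sqrt n\,d_K(W)\to0$ along a subsequence. Let $\varsigma^2=\Var W$ and
\[
F=W/\varsigma,\qquad Y=\sqrt n\,\big(\varsigma^{-2}T(W,W)-1\big).
\]
By \eqref{eq:T}, $Y$ is bounded in $L^2$. For $f\in C_c^\infty(\R)$, the function $xf(x)-f'(x)$ has finite total variation and Gaussian mean zero. So \eqref{eq:trap} gives
\[
\E[f'(F)Y]=\sqrt n\,\E[Ff(F)-f'(F)]+O(n^{-1/2})\to0.
\]
Choose $f'(x)=x\chi(x/r)$, with $\chi$ an even cutoff equal to $1$ near $0$. The variables $F^2$ are uniformly integrable, because $F\dto Z$ and $\E F^2=1$. Letting $r\to\infty$ therefore gives $\E[FY]\to0$. On the other hand, \eqref{eq:triple} gives
\[
2\,\E[FY]=\sqrt n\,\E F^3\to\kappa_l/\sigma_l^3.
\]
Hence $\kappa_l=0$. This proves the lower bound when $\kappa_l\ne0$. Models with $\kappa_2\ne0$ are constructed in Appendix~\ref{app:example}.
\end{proof}

\section{Conclusions}

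Down to the connectivity scale, a graph Laplacian eigenvalue with a simple limit approaches normality at the same rate as a sum of independent variables. At a repeated eigenvalue, Gaussian behavior holds for an effective matrix. It passes to the ordered eigenvalues exactly when their means separate on a scale larger than $n^{-1/2}$. We have not determined the optimal rate for ordered eigenvalues inside a cluster, nor how the constants grow with $l$.

\appendix

\section{Nondegeneracy of the limiting covariance}

\begin{lemma}\label{lem:nondeg}
If $l\ge2$, then $\sigma_l^2>0$. If $a\ne b$ belong to the same cluster, then $\Psi_{aa}-\Psi_{bb}$ and $\Psi_{ab}$ cannot both vanish almost everywhere.
\end{lemma}

\begin{proof}
We first show that no nonzero complex eigenfunction $f$ with eigenvalue $\lambda>0$ satisfies
\begin{equation}\label{eq:imp}
2\rho\,\big|\nabla|f|\big|^2\ge\lambda|f|^2\quad\text{almost everywhere}.
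\end{equation}
Let $t=\frac23\max|f|$, test the eigenvalue equation with $\bar f(1-t/|f|)_+$, and take real parts. On $\{|f|>t\}$,
\[
\operatorname{Re}\Big[\nabla f\cdot\nabla\Big(\bar f\Big(1-\frac t{|f|}\Big)\Big)\Big]=\Big(1-\frac t{|f|}\Big)|\nabla f|^2+\frac t{|f|}\big|\nabla|f|\big|^2\ge\big|\nabla|f|\big|^2.
\]
Since $1-t/|f|\le1/3$, we obtain
\[
\int_{|f|>t}\big|\nabla|f|\big|^2\rho^2\,dx\le\frac\lambda3\int_{|f|>t}|f|^2\rho\,dx.
\]
This is incompatible with \eqref{eq:imp}.

If $\Psi_{ll}=0$, then $f=u_l$ satisfies \eqref{eq:imp}, which proves the first claim. For the second, let $f=u_a+iu_b$, so that
\[
\Psi_{aa}-\Psi_{bb}+2i\Psi_{ab}=2\rho\,\nabla f\cdot\nabla f-\lambda f^2.
\]
Suppose this vanishes. Where $f\ne0$, write $\nabla f/f=\alpha+i\beta$ with $\alpha,\beta$ real, so that $\alpha=\nabla|f|/|f|$. Taking real parts gives $2\rho(|\alpha|^2-|\beta|^2)=\lambda$. This again implies \eqref{eq:imp}.
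\end{proof}

\section{A model with nonzero skewness}\label{app:example}

On the unit circle, let $\rho=r(\theta)/(2\pi)$. With $\Lambda=2\pi\lambda$, the eigenvalue equation reads
\[
-ru''-2r'u'=\Lambda u.
\]
If $r$ is even, the operator preserves even functions. On even functions, $\Lambda=1$ is a simple eigenvalue at $r=1$, with eigenfunction $\sqrt2\cos\theta$. This eigenvalue, and its eigenfunction in $C^2$, therefore depend analytically on even $r\in C^1$ near $1$.

For $r=1+\tau\cos2\theta$ the operator is $-\partial_\theta^2+\tau\mathcal K$, where
\[
\mathcal K\cos k\theta=\frac{k(k+4)}2\cos(k+2)\theta+\frac{k(k-4)}2\cos(k-2)\theta.
\]
Second-order perturbation theory gives
\[
\Lambda(\tau)=1-\frac32\tau+\frac{(5/2)(-3/2)}{1-9}\tau^2+O(\tau^3)=1-\frac32\tau+\frac{15}{32}\tau^2+O(\tau^3).
\]
Rotation by $\pi/2$ shows that the corresponding eigenvalue on odd functions is $\Lambda(-\tau)$. So, for small $\tau>0$, the eigenvalue $\lambda_2=\Lambda(\tau)/(2\pi)$ is simple, and $\psi=\Psi_{22}$ is even.

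As $\tau\downarrow0$, we have $\psi\to-\frac3{2\pi}\cos2\theta$ in $C^1$. The cube of this limit has mean zero. By the analytic dependence on even $r$,
\[
\kappa_2\to3\Big(\frac3{2\pi}\Big)^2\frac{\Lambda''(0)}{2\pi}=\frac{27}{(2\pi)^3}\cdot\frac{15}{16}>0.
\]
Hence $\kappa_2>0$ for small $\tau>0$.

For $m\ge2$, take the product of this model with a sufficiently small round sphere of dimension $m-1$, carrying the uniform density. The first three eigenfunctions then depend only on $\theta$, and this remains true for the densities $(1+t\psi)\rho$ with $t$ small. So $\lambda_2$ is still simple, and $\kappa_2$ is multiplied by a positive constant.

\end{document}
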